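\documentclass[a4paper,oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,indentfirst}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ON}{\mathcal{O}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Random limits of a varying terminal time:\\ mean-field equilibria and convergence of $N$-player games}
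\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: In control problems with a varying terminal time, the system stops when the mean of a function of the state reaches a level, so the hitting time is deterministic. We show that it can stay random as $N\to\infty$ when the mean is an average over $N$ agents who optimize individually. The agents control the drifts of diffusions with independent, uniformly nondegenerate noises and smooth coefficients. Their costs are additive and uniformly convex in the control. If the level is reached, each pays a fine proportional to their own contribution. The limiting forward-backward problem always has a solution once the hitting time is allowed to be random. If the control set and the fine are large enough, then in any dimension and on any finite horizon this solution is unique, and the hitting times of all closed-loop Nash equilibria converge to it in law with error $O(N^{-1/4})$. If moreover the unconstrained optimal mean exceeds the level, no solution with a deterministic hitting time exists, although there is no common noise. In a linear-quadratic example, convergence holds for every positive fine and the limiting hazard rate is explicit.

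\section{Introduction}

In a stochastic control problem with varying terminal time, one minimizes
\begin{equation}\label{classical}
J(u(\cdot))=\E\Big[\int_0^{\tau^u}l(t,X^u_t,u_t)\,dt+\beta(\tau^u,X^u_{\tau^u})\Big],
\qquad
\tau^u=\inf\{t:\E[\Phi(X^u_t)]\ge\alpha\}\wedge T,
\end{equation}
where $X^u$ is a controlled diffusion. The model is due to Yang \cite{Yang20}. Wang and Yang \cite{WY} extended it to forward-backward stochastic differential equations (FBSDEs) and proposed its mean-field and linear-quadratic versions for further study. See \cite{ShiYang,Yang25} for later work. Throughout this theory $\tau^u$ is deterministic. In \cite{WY} it is found from the forward equation before the backward equation is solved.

A mean can be observed when it is the average of a population, such as emitters under a common cap or investors in a fund that closes at a target. Each member then chooses a control in anticipation of the terminal time, and the terminal time is produced by these choices. The forward equation, the backward equation and the horizon are all coupled. We ask whether this system is solvable, and whether it describes a large finite population.

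Suppose that each agent is fined for their own contribution when the level is reached. If all agents are sure that this will happen at time $s$, they hold back and the level is not reached. If they are sure that it will not happen, they cross the level. We prove that, for large fines, this conflict is resolved by a random hitting time. The mean touches the level or runs along it, and the system stops with exactly the intensity that keeps the agents from crossing.

Several earlier works are related. The meeting model of Gu\'eant, Lasry and Lions \cite{GLL} has a quorum time, which is found as a deterministic fixed point. Nonexistence and uniqueness of equilibria with price triggers are studied in \cite{SW,GN}. Existence is restored by convexifying a discontinuous outcome in \cite{SZ}, and by individual randomized stopping in \cite{Bertucci}. In the emission model of Carmona, Delarue, Espinosa and Touzi \cite{CDET}, the forward state sits exactly at the cap with positive probability and the terminal condition must be relaxed. That is the closest analogue of our phenomenon that we know, but the maturity there is fixed and the noise is macroscopic. Cooperative problems with constraints on the law are treated in \cite{Daudin,DaudinLimit,CC,BEH}.

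For the convergence of closed-loop Nash equilibria, the master equation method \cite{CDLL} gives rates for smooth monotone data, and the limit is deterministic in the absence of common noise. Lacker \cite{Lacker} proved, for continuous data, that limit points are weak equilibria, which may be random. A random selection among several classical equilibria occurs in \cite{DFT}. These results do not apply here, because a first hitting time is discontinuous exactly at the curves that arise in equilibrium. In our setting there may be no classical equilibrium at all, while all sequences of Nash equilibria have the same random limit.

Under Assumptions \ref{A1}--\ref{A3} below, the contributions of this paper are the following.

(\textbf{i}) For every fine and every compact convex control set containing $0$, the limiting problem has a solution with a possibly random hitting time.

(\textbf{ii}) If the control set and the fine are large, this solution is unique, and every sequence of asymptotic closed-loop Nash equilibria converges to it with an explicit error bound. No transversality, convexity in the state, or short horizon is assumed. The equilibria may be asymmetric and path dependent.

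(\textbf{iii}) In the same regime, multiply the law of the hitting time by the fine and let the fine grow. Every limit point is a Lagrange multiplier for the constraint $\E[\Phi(X_t)]\le\alpha$.

We take from Lacker \cite{Lacker} the device of averaging unilateral deviations with Girsanov weights. The comparison of costs is in the spirit of Lasry and Lions \cite{LL}. The new step is to follow the error $\rho_t$ in the limiting forecast of whether the level will be reached. The stopping rule gives a sign to the leading term in $\rho$ in the equilibrium cost. A player who trades against $\rho$ gains an amount of order $\E\int\rho^2dt$, so $\rho$ must be small.

Section \ref{s2} states the problem and the results. Section \ref{s3} contains the preliminary lemmas. Section \ref{s4} proves the theorems and gives two examples. Section \ref{s5} concludes.

\section{Varying terminal time equilibrium problem}\label{s2}

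Fix $T>0$, $x_0\in\R^n$ and $\alpha\in\R$. Let $f(t,x)\in\R^n$, $\sigma(t,x)\in\R^{n\times n}$ and the real functions $l(t,x,u)$, $\beta(t,x)$, $\Phi(x)$ be defined for $t\in[0,T]$ and $x,u\in\R^n$. We call these objects the \emph{data}.

\begin{assumption}\label{A1}
$f$ and $\sigma$ are smooth and bounded together with all their derivatives, and $\sigma\sigma^\top$ is uniformly positive definite.
\end{assumption}

\begin{assumption}\label{A2}
$l$ is of class $C^2$. The functions $l_x$, $l_{ux}$, $l_{uu}$ and $l_u(\cdot,\cdot,0)$ are bounded, and $l_{uu}$ is uniformly positive definite.
\end{assumption}

\begin{assumption}\label{A3}
$\beta$ and $\Phi$ are smooth, with bounded derivatives of every positive order. Moreover $\Phi(x_0)<\alpha$ and $\Phi_x(x_0)\ne0$.
\end{assumption}

These assumptions hold throughout. There are two further parameters: a compact convex control set $U\subset\R^n$ containing $0$, and a fine $\kappa\ge0$.

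Hitting times take values in $\mathbb T=[0,T]\cup\{\infty\}$. The isolated point $\infty$ means that the level is not reached. An agent with path $X$ and control $u$, facing the hitting time $\theta$, pays
\begin{equation}\label{cost}
\Cc(\theta;X,u)=\int_0^{\theta\wedge T}l(t,X_t,u_t)\,dt+\beta(\theta\wedge T,X_{\theta\wedge T})+\kappa\Phi(X_{\theta\wedge T})\one_{\{\theta\le T\}}.
\end{equation}

\medskip\noindent\textbf{The $N$-player game.}
Let $(X^1,\dots,X^N)$ be the canonical process on $C([0,T];\R^{nN})$, with filtration $(\F_t)$. A strategy is a $U$-valued progressively measurable process on this space, so every player observes all the states. For a profile $\bu=(u^1,\dots,u^N)$, Girsanov's theorem gives a unique law $P^{\bu}$ under which
\[
dX^i_t=\big(f(t,X^i_t)+u^i_t\big)dt+\sigma(t,X^i_t)\,dW^i_t,\qquad X^i_0=x_0,
\]
with independent Brownian motions $W^i$. These laws are mutually equivalent. The hitting time and the terminal time are
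\[
\theta_N=\inf\Big\{t\in[0,T]:\frac1N\sum_{i=1}^N\Phi(X^i_t)\ge\alpha\Big\},\qquad \tau_N=\theta_N\wedge T.
\]
Player $i$ minimizes $J_i(\bu)=\E^{\bu}[\Cc(\theta_N;X^i,u^i)]$. The profile is an \emph{$\varepsilon$-Nash equilibrium} if $J_i(\bu)\le J_i(\tilde u,\bu^{-i})+\varepsilon$ for all $i$ and all strategies $\tilde u$. It is a Nash equilibrium if this holds with $\varepsilon=0$.

\medskip\noindent\textbf{The limiting problem.}
For a $U$-valued progressively measurable $u$ on any filtered space with a Brownian motion $W$, let
\[
dX^u_t=\big(f(t,X^u_t)+u_t\big)dt+\sigma(t,X^u_t)\,dW_t,\qquad X^u_0=x_0.
\]
Given a probability measure $\eta$ on $\mathbb T$, a single agent minimizes
\[
J^\eta(u)=\int_{\mathbb T}\E[\Cc(\theta;X^u,u)]\,\eta(d\theta).
\]
Write $S(t)=\eta(\theta>t)$, so that $S(T)=\eta(\{\infty\})$. We show in Section \ref{s3} that there is an optimal feedback $\bar u(t,x)$, and that the optimal control is unique on $\{S>0\}$. Let $\bar X$ be the optimal state and put $m^\eta(t)=\E[\Phi(\bar X_t)]$.

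\begin{definition}\label{def}
The measure $\eta$ is an \emph{equilibrium law} if, for $\eta$-almost every $\theta$,
\[
m^\eta\le\alpha\ \text{ on }[0,\theta\wedge T],\qquad\text{and}\qquad m^\eta(\theta)=\alpha\ \text{ if }\theta\le T.
\]
\end{definition}

If $s=\inf\{t:m^{\delta_s}(t)\ge\alpha\}$, as in \eqref{classical}, then the Dirac mass $\delta_s$ is an equilibrium law.

\begin{remark}
Suppose that $S(t)=\exp(-\int_0^t\lambda(r)dr)$ with $\lambda\ge0$ bounded. Let $Y_t$ be the optimal remaining cost, given $\theta>t$. Then an equilibrium law yields a solution of the coupled FBSDE
\[
\begin{cases}
d\bar X_t=(f+\bar u_t)\,dt+\sigma\,dW_t,\qquad \bar X_0=x_0,\\
dY_t=-\big[l+\lambda(t)(\beta+\kappa\Phi-Y_t)\big]dt+Z_t\cdot dW_t,\qquad Y_T=\beta(T,\bar X_T),\\
\E[\Phi(\bar X_t)]\le\alpha,\qquad \lambda(t)\big(\alpha-\E[\Phi(\bar X_t)]\big)=0\quad\text{a.e.},
\end{cases}
\]
where $\bar u_t$ minimizes $Z_t\cdot\sigma^{-1}u+l(t,\bar X_t,u)$ over $U$. The hazard rate $\lambda$ of the terminal time is one of the unknowns.
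\end{remark}

The first theorem holds for all values of the parameters.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold, let $U\ni0$ be compact and convex, and let $\kappa\ge0$.

(i). For every $N$, the game has a Nash equilibrium.

(ii). An equilibrium law exists.

(iii). Let $\varepsilon_N\to0$. If $\theta_N$ converges in probability to a constant $s\in\mathbb T$ along a sequence of $\varepsilon_N$-Nash equilibria with $N\to\infty$, then $\delta_s$ is an equilibrium law.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold. There is $M_0$, depending only on the data, with the following property. For each compact convex $U\supset\{|u|\le M_0\}$ there is $\kappa_0>0$ such that the statements below hold for $\kappa\ge\kappa_0$.

(i). The equilibrium law $\eta=\eta_\kappa$ is unique. It has no atom in $[0,T)$, and $\eta(\{\infty\})\ge1/2$. If $\max_{t}m^{\delta_\infty}(t)>\alpha$, then $\eta([0,T])>0$, so no Dirac mass is an equilibrium law.

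(ii). There is a constant $K$ such that, for every $N$, every $\varepsilon\ge0$ and every $\varepsilon$-Nash equilibrium, with $e_N=\varepsilon+N^{-1/2}$,
\begin{gather}
\int_0^T|P(\theta_N>t)-S(t)|\,dt+|P(\theta_N=\infty)-S(T)|\le K\sqrt{e_N},\label{r1}\\
\E\int_0^{\tau_N}\int_t^T\Big|P(\theta_N>s\mid\F_t)-\frac{S(s)}{S(t)}\Big|^2ds\,dt\le Ke_N,\label{r2}\\
\frac1N\sum_{i=1}^N\E\int_0^{\tau_N}|u^i_t-\bar u(t,X^i_t)|^2dt\le Ke_N,\label{r3}
\end{gather}
and, for every $t\in[0,T]$ and every $1$-Lipschitz $\psi$,
\begin{equation}\label{r4}
\E\Big[\one_{\{t\le\tau_N\}}\Big|\frac1N\sum_{i=1}^N\psi(X^i_t)-\E[\psi(\bar X_t)]\Big|^2\Big]\le Ke_N.
\end{equation}

(iii). The measures $\kappa\eta_\kappa|_{[0,T]}$ have bounded mass. Each weak limit point as $\kappa\to\infty$ is a Lagrange multiplier of the problem
\begin{equation}\label{constrained}
\text{minimize }J^{\delta_\infty}(u)\quad\text{subject to}\quad\E[\Phi(X^u_t)]\le\alpha\ \text{ for all }t\in[0,T].
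\end{equation}
If the value of \eqref{constrained} is strictly larger than the value with the constraint imposed only at $T$, then $\eta_\kappa([0,T))>0$ for all large $\kappa$.
\end{theorem}

\begin{remark}
The integral in \eqref{r1} is the $1$-Wasserstein distance between the law of $\tau_N$ and its limit. By \eqref{r4}, the population follows a deterministic flow until it is stopped. By \eqref{r2}, observing all $N$ states gives asymptotically no better forecast of the terminal time than knowing that it has not yet come. In (iii), a multiplier is a measure $\nu\ge0$ such that some feasible control minimizes $J^{\delta_\infty}(u)+\int\E[\Phi(X^u_t)]\nu(dt)$ and has mean equal to $\alpha$ on the support of $\nu$.
\end{remark}

\section{Preliminary results}\label{s3}

Write $\Lip$ for the Lipschitz constant in $x$, and put
\[
\A^u\psi=\partial_t\psi+(f+u)\cdot\psi_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\psi_{xx}),\qquad
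H(t,x,p)=\min_{u\in U}\{p\cdot u+l(t,x,u)\}.
\]
By Assumption \ref{A2}, the minimizer $\hat u(t,x,p)$ is unique and continuous, and both $H$ and $\hat u$ are Lipschitz in $(x,p)$. Since $0\in U$, we have $|\hat u|\le C(1+|p|)$ with $C$ independent of $U$.

We use two standard facts \cite{Krylov,KrylovS}. First, It\^o's formula holds for $W^{1,2}_{p,\mathrm{loc}}$ functions, $p$ large, of It\^o processes with bounded coefficients and uniformly nondegenerate diffusion. Second, for a uniformly nondegenerate diffusion with smooth diffusion matrix and bounded Borel drift, locally bounded expected costs solve the backward Kolmogorov equation inside the domain and obey the interior $W^{1,2}_p$ estimates.

The first lemma solves the problem of a single agent.

\begin{lemma}\label{L1}
Let $S:[0,T]\to[0,1]$ be nonincreasing, let $I=\{S>0\}$, and let $\Lambda:I\to[0,\bar\Lambda]$ be Borel. There is $z\in W^{1,2}_{\infty,\mathrm{loc}}([0,T]\times\R^n)$, with $z$ and $z_x$ continuous and $z(t,\cdot)=0$ for $t=T$ and for $t\notin I$, having the following properties. On $I\times\R^n$ define
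\[
w=\beta+\Lambda\Phi+z/S,\qquad \bar u=\hat u(t,x,w_x),\qquad D(t,x,u)=l(t,x,u)+w_x\cdot u-H(t,x,w_x),
\]
and put $\bar u=0$ for $t\notin I$. Then, almost everywhere on $I\times\R^n$ and for all $u\in U$,
\begin{equation}\label{hjb}
l+\A^u\beta+\Lambda\A^u\Phi+S^{-1}\A^uz=D\ge c|u-\bar u|^2,
\end{equation}
where $c>0$ depends only on $l$. The functions $z_x/S$ and $\bar u$ are bounded and Lipschitz in $x$, with constants depending only on the data, $U$ and $\bar\Lambda$.

Let $(S_j,\Lambda_j)$ be such pairs with the same $\bar\Lambda$. If $S_j\to S$ a.e.\ and $\Lambda_j\to\Lambda$ a.e.\ on $I$, then the states driven by $\bar u_j$ converge in $L^2$, uniformly on the closure of $I$, to the state driven by $\bar u$.
\end{lemma}

\begin{proof}
Let $P_{t,r}$ be the transition operators of the uncontrolled diffusion. We use the classical estimates, which follow from the Bismut--Elworthy--Li formula \cite{EL},
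\begin{equation}\label{smooth}
\|\partial_xP_{t,r}\psi\|_\infty\le C\min\Big\{\Lip\psi,\frac{\|\psi\|_\infty}{\sqrt{r-t}}\Big\},\qquad
\|\partial_x^2P_{t,r}\psi\|_\infty\le\frac{C\Lip\psi}{\sqrt{r-t}}.
\end{equation}
The function $F(t,x,q)=\A^0\beta+\Lambda\A^0\Phi+H(t,x,\beta_x+\Lambda\Phi_x+q)$ is uniformly Lipschitz in $(x,q)$. Consider the equation
\begin{equation}\label{mild}
q(t,\cdot)=\int_t^T\frac{S(r)}{S(t)}\,\partial_xP_{t,r}\big[F(r,\cdot,q(r,\cdot))\big]dr,\qquad t\in I,
\end{equation}
where the integrand is zero for $r\notin I$. The weights $S(r)/S(t)$ are at most one. By \eqref{smooth}, for large $L$ the right side preserves the set of bounded Borel $q$ with $\Lip q(t,\cdot)\le Le^{L(T-t)}$. It is a contraction on this set for the norm $\sup_te^{-L(T-t)}\|q(t,\cdot)\|_\infty$. Its fixed point is bounded and Lipschitz, with constants as stated.

Put $z(t,\cdot)=\int_t^TS(r)P_{t,r}[F(r,\cdot,q(r,\cdot))]dr$. Then $z_x=Sq$ is continuous, $z_{xx}$ is bounded, and $\A^0z+SF(t,x,q)=0$ a.e. This is the identity in \eqref{hjb}. The inequality follows from uniform convexity.

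For the last assertion let $d(t)=\limsup_j\|q_j(t,\cdot)-q(t,\cdot)\|_\infty$, a bounded function. Subtract the two equations \eqref{mild}. The term containing the difference of the weights tends to zero by dominated convergence. In the other term, the two functions $F$ differ by at most $C(|\Lambda_j-\Lambda|+\|q_j-q\|_\infty)$. Fatou's lemma and \eqref{smooth} give
\[
d(t)\le C\int_{(t,T]\cap I}(r-t)^{-1/2}d(r)\,dr\qquad\text{for a.e. }t\in I.
\]
Hence $d=0$ a.e., and $\bar u_j(t,\cdot)\to\bar u(t,\cdot)$ uniformly for a.e.\ $t\in I$. Stability of Lipschitz SDEs completes the proof.
\end{proof}

For a law $\eta$ we always apply Lemma \ref{L1} with
\begin{equation}\label{Lambda}
S(t)=\eta(\theta>t),\qquad \Lambda(t)=\kappa\Big(1-\frac{S(T)}{S(t)}\Big)=\kappa\,\eta(\theta\le T\mid\theta>t).
\end{equation}
It\^o's formula, Fubini's theorem and \eqref{hjb} give
\begin{equation}\label{verif}
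\begin{aligned}
J^\eta(u)-\beta(0,x_0)-\kappa\Phi(x_0)\eta([0,T])&=\E\int_IS\,(l+\A^u\beta+\Lambda\A^u\Phi)\,dt\\
&=z(0,x_0)+\E\int_IS(t)D(t,X^u_t,u_t)\,dt.
\end{aligned}
\end{equation}
Thus $u$ is optimal if and only if $u_t=\bar u(t,X^u_t)$ a.s.\ for a.e.\ $t\in I$. The same computation shows that $w(t,x)$ is the value of the problem started at $(t,x)$ with the law $\eta(\cdot\mid\theta>t)$.

The next lemma bounds the expected fine independently of $\kappa$.

\begin{lemma}\label{L2}
There are $M_0$ and $\bar\Lambda$, depending only on the data, such that if $U\supset\{|u|\le M_0\}$, then for every $\kappa\ge0$ every equilibrium law satisfies
\[
\Lambda(t)\le\kappa\,\eta([0,T])\le\bar\Lambda,\qquad |\bar u(t,x)|\le M_0-1.
\]
\end{lemma}

\begin{proof}
The constants in this proof depend only on the data. Let $d=(\alpha-\Phi(x_0))/2$. For $L\ge1$, the unbounded feedback $-L(x-x_0)$ gives $\sup_t\E|X_t-x_0|^2\le C/L$. Take $L$ large, and truncate the resulting control process at a large level $M_1$. This gives a control $u^0$ with $|u^0|\le M_1$ and $\sup_t\E[\Phi(X^{u^0}_t)]\le\alpha-d$.

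We have $l\ge c|u|^2-C(1+|x|)$ and $\E|X^u_t|\le C+\E\int_0^t|u_r|dr$. Therefore
\[
\E\Big[\int_0^sl(t,X^u_t,u_t)\,dt+\beta(s,X^u_s)\Big]\ge-C
\]
for all $s$ and $u$. If $U\supset\{|u|\le M_1\}$ and $\eta$ is an equilibrium law, it follows that
\[
-C+\kappa\alpha\,\eta([0,T])\le J^\eta(\bar u)\le J^\eta(u^0)\le C+\kappa(\alpha-d)\,\eta([0,T]).
\]
So $\kappa\eta([0,T])\le\bar\Lambda:=2C/d$. Also $\Lambda\le\kappa(1-S(T))=\kappa\eta([0,T])$ by \eqref{Lambda}.

For a fixed control process, the state is Lipschitz in $L^2$ with respect to its starting point, uniformly in the control. Since $w$ is a value function and $l,\beta,\Phi$ are Lipschitz in $x$, we get $|w_x|\le C(1+\bar\Lambda)$. Hence $|\bar u|\le M_2$ for some $M_2$ independent of $U$ and $\kappa$. Take $M_0=\max\{M_1,M_2+1\}$.
\end{proof}

We turn to the game. Fix a law $\eta$ and a profile $\bu$, work under $P=P^{\bu}$, and write $\tau=\tau_N$ and $B=\{\theta_N\le T\}\in\F_\tau$. The symbol $\ON$ denotes a number or a random variable whose $L^2$ norm is at most $KN^{-1/2}$. Here $K$ is independent of $N$, of time and of all strategies, but may depend on $\kappa$, $\eta$ and bounds for the test function involved.

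Let $\tilde\bu=(\tilde u^1,\dots,\tilde u^N)$ be a list of unilateral deviations. Put $\xi^i=\sigma^{-1}(t,X^i)(\tilde u^i-u^i)$, and let $\mathcal E^i$ be the stochastic exponential of $\int\xi^i\cdot dW^i$. Following \cite{Lacker}, for a function $g(t,x,u)$ set
\[
\av{g}_t=\frac1N\sum_{i=1}^N\mathcal E^i_t\,g(t,X^i_t,\tilde u^i_t).
\]
When $\tilde\bu=\bu$ this is the ordinary average. By Girsanov's theorem,
\begin{equation}\label{Jbar}
\bar J(\tilde\bu):=\frac1N\sum_{i=1}^NJ_i(\tilde u^i,\bu^{-i})=\E\Big[\int_0^\tau\av{l}_t\,dt+\av{\beta}_\tau+\kappa\one_B\av{\Phi}_\tau\Big].
\end{equation}
Inside the brackets we write $v=u-\bar u(t,x)$. With $\bar\A=\A^{\bar u(t,x)}$, define
\begin{gather*}
\Delta_t(\psi)=\av{\psi}_t-\E[\psi(t,\bar X_t)],\qquad
b_t(\psi)=\Delta_t(\bar\A\psi)+\av{\psi_x\cdot v}_t,\\
[\psi]=\|\psi_x\|_\infty+\operatorname*{ess\,sup}_t\Lip\bar\A\psi(t,\cdot).
\end{gather*}
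We call $\psi$ a \emph{test function} if it is a linear combination of $1$, $\beta$, $\Phi$ and $z$ whose coefficients are Lipschitz functions of $t$. Taking $u=\bar u$ in \eqref{hjb} gives $\bar\A z=-S(l(t,x,\bar u)+\bar\A\beta+\Lambda\bar\A\Phi)$. Hence every test function has $[\psi]<\infty$, and
\begin{equation}\label{znorm}
[z]\le C.
\end{equation}
Here and in the next lemma, $C$ depends only on the data, $U$ and an upper bound $\bar\Lambda$ for $\Lambda$.

\begin{lemma}\label{L3}
For every test function $\psi$ there is a martingale $M$ with $M_0=0$ and $\sup_t|M_t|=\ON$ such that
\begin{equation}\label{ito}
d\av{\psi}_t=\av{\A^u\psi}_t\,dt+dM_t,\qquad d\Delta_t(\psi)=b_t(\psi)\,dt+dM_t.
\end{equation}
In particular $\av{1}_t=1+\ON$. For Lipschitz $g:\R^n\to\R$ and test functions $\psi$,
\begin{align}
|\Delta_t(g)|&\le C\Lip g\int_0^t\av{|v|}_r\,dr+\ON,\label{flow}\\
|b_t(\psi)|&\le C[\psi]\Big(\av{|v|}_t+\int_0^t\av{|v|}_r\,dr\Big)+\ON.\label{drift}
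\end{align}
\end{lemma}

\begin{proof}
The product rule gives
\[
d\big(\mathcal E^i_t\psi(t,X^i_t)\big)=\mathcal E^i_t\A^{\tilde u^i}\psi\,dt+\mathcal E^i_t(\sigma^\top\psi_x+\psi\xi^i_t)\cdot dW^i_t.
\]
The $\xi^i$ are uniformly bounded, so $\mathcal E^i$ and $X^i$ have moments of all orders, uniformly in $N$ and in the strategies. The $N$ martingales above are orthogonal. Averaging and applying Doob's inequality proves \eqref{ito}.

Fix $t$ and let $G(r,x)$ be the expectation of $g$ at time $t$ for the state driven by $\bar u$ from $(r,x)$. Then $\bar\A G=0$ for $r<t$, and $|G_x|\le C\Lip g$ because $\bar u$ is Lipschitz. The same computation applied to $G$ yields
\[
\Delta_t(g)=\int_0^t\av{G_x\cdot v}_r\,dr+\ON.
\]
This proves \eqref{flow}. Applying it to $g=\bar\A\psi(t,\cdot)$ proves \eqref{drift}.
\end{proof}

For the rest of this section, assume that $S(T)>0$. Define
\begin{equation}\label{rho}
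\rho_t=\one_{\{t<\tau\}}\Big(\frac{S(T)}{S(t)}-P(B^c\mid\F_t)\Big),\qquad
\Psi=\kappa\Phi-\frac{z}{S(T)}=\frac{S(t)}{S(T)}\big(\beta+\kappa\Phi-w\big).
\end{equation}
The process $\rho$ compares the limiting and the true probabilities of avoiding the level, and $|\rho|\le1$. We fix a progressively measurable version of it. It depends on $\bu$ but not on $\tilde\bu$. The function $\Psi$ is the normalized loss of an agent when the system is stopped.

\begin{lemma}\label{L4}
There is a number $J_*$, independent of $\tilde\bu$, such that
\[
\bar J(\tilde\bu)=J_*+\E\int_0^\tau\av{D}_t\,dt+\E\int_0^\tau\rho_t\,b_t(\Psi)\,dt+\ON.
\]
\end{lemma}

\begin{proof}
Let $\pi_t=P(B\mid\F_t)$. Apply \eqref{ito} to $\beta$ and $\Phi$ in \eqref{Jbar}, and condition on $\F_t$ inside the time integral. This gives
\[
\bar J(\tilde\bu)=\beta(0,x_0)+\kappa\Phi(x_0)P(B)+\E\int_0^\tau\big(\av{l+\A^u\beta}_t+\kappa\pi_t\av{\A^u\Phi}_t\big)dt+\ON.
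\]
On $B^c$ we have $\tau=T$, and hence $\av{z}_\tau=0$. In the same way,
\[
0=\E[\one_{B^c}\av{z}_\tau]=z(0,x_0)P(B^c)+\E\int_0^\tau(1-\pi_t)\av{\A^uz}_t\,dt+\ON.
\]
Divide the second identity by $S(T)$ and add it to the first. For $t<\tau$,
\[
\kappa\pi_t=\Lambda(t)+\kappa\rho_t,\qquad \frac{1-\pi_t}{S(T)}=\frac1{S(t)}-\frac{\rho_t}{S(T)}.
\]
By \eqref{hjb}, the resulting integrand is $\av{D}_t+\rho_t\av{\A^u\Psi}_t$. Finally $\av{\A^u\Psi}_t=b_t(\Psi)+\E[\bar\A\Psi(t,\bar X_t)]$, and the contribution of the last term does not depend on $\tilde\bu$.
\end{proof}

The next lemma brings in the stopping rule.

\begin{lemma}\label{L5}
Let $\eta$ be an equilibrium law with $S(T)>0$, and let $k:[0,T]\to(0,\infty)$ be Lipschitz. For $\tilde\bu=\bu$,
\[
\E\int_0^\tau\rho_t\,b_t(k\Phi)\,dt\ge-KN^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_t=\Delta_t(k\Phi)=k(t)\big(N^{-1}\sum_i\Phi(X^i_t)-m^\eta(t)\big)$ and $Q(t)=S(T)/S(t)$. Then $\Delta$ is continuous with $\Delta_0=0$, and $Q$ is deterministic and nondecreasing with $Q(T)=1$. By \eqref{ito} and integration by parts,
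\begin{align*}
\E\int_0^\tau\rho_t\,b_t(k\Phi)\,dt&=\E\Big[\int_0^\tau Q(t)\,d\Delta_t-\one_{B^c}\Delta_\tau\Big]+\ON\\
&=\E\Big[\one_BQ(\tau)\Delta_\tau-\int_{(0,\tau]}\Delta_t\,dQ(t)\Big]+\ON.
\end{align*}
Since $\eta(\{\infty\})>0$, we have $m^\eta\le\alpha$ on $[0,T]$. On $B$ the empirical mean equals $\alpha$ at time $\tau$, so $\Delta_\tau\ge0$. The measure $dQ$ is carried by $\{m^\eta=\alpha\}$, and the empirical mean is at most $\alpha$ up to time $\tau$. Hence $\Delta_t\le0$ for $dQ$-a.e.\ $t\le\tau$. The last expectation is therefore nonnegative.
\end{proof}

\section{Existence, uniqueness and convergence}\label{s4}

We first prove a convergence criterion. It applies whenever the loss $\Psi$ is close to a positive multiple of $\Phi$, up to a function of time.

\begin{proposition}\label{P}
Let $\bar\Lambda\ge0$ and let $k:[0,T]\to(0,\infty)$ be Lipschitz. There is $c_*>0$, depending only on the data, $U$, $\bar\Lambda$ and $k$, with the following property. Suppose that $\kappa>0$ and that an equilibrium law $\eta$ satisfies:

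(a) $S(T)>0$ and $\Lambda\le\bar\Lambda$;

(b) $U$ contains the closed unit ball around $\bar u(t,x)$ for all $(t,x)$;

(c) $\Psi=\kappa(k\Phi+\varphi)$ with $(1+\kappa)[\varphi]^2\le c_*$.

\noindent Then \eqref{r1}--\eqref{r4} hold for all $N$, all $\varepsilon\ge0$ and all $\varepsilon$-Nash equilibria.
\end{proposition}

\begin{proof}
The constants $C$, $c$, $c_1$, $\chi$, $L$ and $a_0$ below depend only on the data, $U$, $\bar\Lambda$ and $k$. Let $\bu$ be an $\varepsilon$-Nash equilibrium. Let $V$ be the left side of \eqref{r3}, and put $R=\E\int_0^T\rho_t^2dt$.

\textbf{Step 1: the equilibrium cost.} Take $\tilde\bu=\bu$. Lemmas \ref{L4} and \ref{L5}, together with \eqref{hjb} and \eqref{drift}, give
\begin{equation}\label{lower}
\bar J(\bu)-J_*\ge cV-C\kappa[\varphi]\sqrt{RV}+\ON\ge\frac c2V-C\kappa^2[\varphi]^2R+\ON.
\end{equation}

\textbf{Step 2: a profitable deviation.} We first note that
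\begin{equation}\label{chi}
k(t)\,\E|\Phi_x(\bar X_t)|^2\ge\chi>0,\qquad t\in[0,T].
\end{equation}
Indeed, the uncontrolled diffusion $X^0$ has full support at positive times and $\Phi_x(x_0)\ne0$. So $\E|\Phi_x(X^0_t)|$ is continuous and positive on $[0,T]$. The density of the law of $X^0$ with respect to that of $\bar X$ has second moment at most $C$. The Cauchy--Schwarz inequality now gives \eqref{chi}.

Let $\omega(t)=e^{L(t-T)}$, with $L>0$ to be chosen, and consider
\[
\tilde u^i_t=\bar u(t,X^i_t)-a\,\omega(t)\rho_t\,\Phi_x(X^i_t),\qquad 0<a\le a_0.
\]
By (b), these are strategies when $a_0$ is small. Since $\av{1}_t=1+\ON$,
\begin{equation}\label{vsmall}
\av{|v|}_t\le Ca\,\omega(t)|\rho_t|+\ON,\qquad \av{|v|^2}_t\le Ca^2\rho_t^2+\ON.
\end{equation}
Apply \eqref{flow} to $g=|\Phi_x|^2$. For small $a_0$, independent of $L$, it gives $k(t)\av{|\Phi_x|^2}_t\ge\chi/2+\ON$. Applying \eqref{flow} also to $g=\bar\A(k\Phi)(t,\cdot)$, we obtain
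\[
\rho_t\,b_t(k\Phi)\le-\frac{a\chi}2\,\omega(t)\rho_t^2+Ca|\rho_t|\int_0^t\omega(r)|\rho_r|\,dr+\ON,
\]
with $C$ independent of $L$. Since $\omega(r)=\sqrt{\omega(t)\omega(r)}\,e^{-L(t-r)/2}$, Young's convolution inequality gives
\[
\int_0^T|\rho_t|\int_0^t\omega(r)|\rho_r|\,dr\,dt\le\frac2L\int_0^T\omega(t)\rho_t^2\,dt.
\]
Choose $L=8C/\chi$ and put $c_1=\chi e^{-LT}/4$. Then
\[
\E\int_0^\tau\rho_t\,b_t(k\Phi)\,dt\le-c_1aR+\ON.
\]
By (b), $\bar u$ is an interior minimizer, so $D\le C|v|^2$. Lemma \ref{L4}, \eqref{drift} and \eqref{vsmall} now give
\begin{equation}\label{upper}
\bar J(\tilde\bu)-J_*\le\big(Ca^2-c_1\kappa a+C\kappa a[\varphi]\big)R+\ON.
\end{equation}

\textbf{Step 3: comparison.} Averaging the Nash inequalities gives $\bar J(\bu)\le\bar J(\tilde\bu)+\varepsilon$. By \eqref{lower} and \eqref{upper},
\[
\frac c2V+\big(c_1\kappa a-Ca^2-C\kappa a[\varphi]-C\kappa^2[\varphi]^2\big)R\le Ke_N.
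\]
Take $a=a_0\min\{1,\kappa\}$, after reducing $a_0$ so that $Ca_0\le c_1/4$. Condition (c) gives $[\varphi]^2\le c_*$ and $\kappa[\varphi]^2\le c_*\min\{1,\kappa\}$. For small $c_*$, each of the three subtracted terms is thus at most $c_1\kappa a/4$. Hence
\begin{equation}\label{VR}
V+R\le Ke_N.
\end{equation}
This proves \eqref{r3}. Estimate \eqref{r4} follows from \eqref{flow} with $\tilde\bu=\bu$ and $g=\psi-\psi(0)$.

\textbf{Step 4: the hitting time.} For $t\le s<T$, definition \eqref{rho} and the inclusion $B^c\subset\{s<\tau\}$ give
\begin{equation}\label{forecast}
\E[\rho_s\mid\F_t]=\frac{S(T)}{S(s)}P(\theta_N>s\mid\F_t)-P(B^c\mid\F_t).
\end{equation}
Consequently, on $\{t<\tau\}$,
\[
P(\theta_N>s\mid\F_t)-\frac{S(s)}{S(t)}=\frac{S(s)}{S(T)}\big(\E[\rho_s\mid\F_t]-\rho_t\big),
\]
and \eqref{r2} follows from \eqref{VR}.

Let $S_N(t)=P(\theta_N>t)$. Taking expectations in \eqref{forecast} gives
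\begin{equation}\label{ratio}
\int_0^T\Big|\frac{S_N(s)}{S(s)}-\frac{S_N(T)}{S(T)}\Big|^2ds\le\frac{R}{S(T)^2}.
\end{equation}
The function $\A^u\Phi$ is bounded for $u\in U$, and $\Phi(x_0)<\alpha$. So there is $t_0>0$ such that $m^\eta<\alpha$, and hence $S=1$, on $[0,t_0]$. By \eqref{ito} and Chebyshev's inequality, $t_0$ can be chosen so that also $S_N\ge1-K/N$ there. Restricting \eqref{ratio} to $[0,t_0]$ gives $|S_N(T)/S(T)-1|\le K\sqrt{e_N}$. Inserting this bound in \eqref{ratio} proves \eqref{r1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
(i). We use a standard fixed point argument; compare \cite{BG}. Let
\[
\mathcal Q=[0,T)\times\Big\{\mathbf x\in\R^{nN}:\frac1N\sum_i\Phi(x^i)<\alpha\Big\}.
\]
For a continuous $\mathbf p=(p^1,\dots,p^N):\mathcal Q\to\R^{nN}$, use the feedbacks $u^i=\hat u(t,x^i,p^i)$ on $\mathcal Q$ and $u^i=0$ outside. Let $V^i(t,\mathbf x)$ be the cost of player $i$ when the game starts at $(t,\mathbf x)\in\mathcal Q$. Then $|V^i|\le C(1+|\mathbf x|)$. Interior estimates bound $\partial_{x^i}V^i$ in a H\"older norm on each compact subset of $\mathcal Q$, independently of $\mathbf p$.

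The functions obeying these bounds form a compact convex set for locally uniform convergence, and $\mathbf p\mapsto(\partial_{x^i}V^i)_i$ maps this set into itself. The map is continuous. Indeed, convergence of $\mathbf p$ implies bounded pointwise convergence of the feedbacks, hence $L^2$ convergence of the Girsanov densities and pointwise convergence of $V^i$. The interior bounds then give convergence of the gradients. The Schauder--Tychonoff theorem provides a fixed point.

At the fixed point, the Kolmogorov equation for $V^i$ is the Bellman equation of player $i$. Under any deviation of that player, $V^i(t,\mathbf X_t)+\int_0^tl\,dr$ is therefore a local submartingale on $[0,\tau_N)$. Under $P^{\bu}$ all martingales are continuous, so $V^i(t,\mathbf X_t)$ tends to the terminal payment in \eqref{cost} as $t\uparrow\tau_N$. This remains true under the deviation, whose law is equivalent to $P^{\bu}$. Localization and the linear growth bound show that the deviation costs at least $V^i(0,x_0,\dots,x_0)=J_i(\bu)$.

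(ii). Let $\mathcal M$ be the set of curves $m$ on $[0,T]$ with $m(0)=\Phi(x_0)$ and Lipschitz constant at most $\sup_{u\in U}\|\A^u\Phi\|_\infty$. It is compact and convex. For $j\ge1$ and $m\in\mathcal M$, let $\eta$ have survival function
\[
S(t)=\exp\Big(-j\int_0^t(m(r)-\alpha)^+dr\Big).
\]
By Lemma \ref{L1}, $m\mapsto m^\eta$ is a continuous map of $\mathcal M$ into itself. Let $m_j$ be a fixed point and $\eta_j$ the corresponding law.

Along a subsequence, $m_j\to m$ uniformly and $\eta_j\to\eta$ weakly on $\mathbb T$. Then $S_j\to S$ a.e., and $S_j(T)\to S(T)$ because $\infty$ is isolated. By Lemma \ref{L1}, $m=m^\eta$ on the closure of $\{S>0\}$.

If $m(t)<\alpha$, a neighborhood of $t$ in $[0,T]$ is $\eta_j$-null for all large $j$, and so it is $\eta$-null. If $m(t)>\alpha$, then $S_j(t')\to0$ for some $t'<t$, and so $S(t')=0$. Every point of the support of $\eta$ therefore satisfies the conditions of Definition \ref{def}.

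(iii). Take $\eta=\delta_s$ and $s'=s\wedge T$. The difference $\Cc(\theta_N;X^i,\tilde u^i)-\Cc(s;X^i,\tilde u^i)$ tends to zero in $L^2(P^{\bu})$, uniformly in $i$ and $\tilde u^i$. The densities $\mathcal E^i_T$ are bounded in $L^2$. So \eqref{verif} gives
\[
\bar J(\tilde\bu)=\min_uJ^\eta(u)+\E\int_0^{s'}\av{D}_t\,dt+o(1).
\]
Compare $\bu$ with the deviations $\tilde u^i_t=\bar u(t,X^i_t)$, for which $D=0$. We obtain $\E\int_0^{s'}\av{|v|^2}_tdt\to0$ for the ordinary average. By \eqref{flow}, the empirical mean converges in probability to $m^\eta(t)$ for each $t\le s'$. By \eqref{ito}, it is a uniformly Lipschitz curve up to a uniform error $\ON$. It is at most $\alpha$ on $[0,\tau_N]$ and equals $\alpha$ at $\theta_N$ on $B$. Passing to the limit shows that $\delta_s$ is an equilibrium law.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
Take $M_0$ and $\bar\Lambda$ from Lemma \ref{L2}. Let $\kappa\ge\max\{1,2\bar\Lambda\}$, and let $\eta$ be any equilibrium law. Then $S(T)\ge1/2$, and conditions (a) and (b) of Proposition \ref{P} hold. Take $k=1$ and $\varphi=-z/(\kappa S(T))$. By \eqref{znorm}, $[\varphi]\le C/\kappa$ with $C$ independent of $\kappa$ and $\eta$. So (c) holds for $\kappa\ge\kappa_0$, and \eqref{r1}--\eqref{r4} hold for \emph{every} equilibrium law. This proves (ii).

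(i). By Theorem \ref{T1}, an equilibrium law exists, and we may choose a Nash equilibrium for each $N$. By \eqref{r1}, the laws of the corresponding $\theta_N$ converge to every equilibrium law. Hence there is only one. If $\max_tm^{\delta_\infty}(t)>\alpha$, then $\delta_\infty$ is not an equilibrium law, so $\eta([0,T])>0$.

There is no atom at $0$, because $\Phi(x_0)<\alpha$. Suppose that there is one at $t\in(0,T)$. Then $Q=S(T)/S$ has a jump $h>0$ at $t$. By \eqref{rho}, $w_x=\beta_x+\kappa\Phi_x-Q\Psi_x$, and $\Psi_x$ is continuous. Since $l_u(t,x,\bar u)+w_x=0$,
\[
\bar u(t+,x)-\bar u(t-,x)=h\,\Gamma(x)^{-1}\Psi_x(t,x),
\]
where $\Gamma(x)$ is an average of matrices $l_{uu}$. By \eqref{chi} and \eqref{znorm},
\[
\dot m^\eta(t+)-\dot m^\eta(t-)=h\,\E\Big[\Phi_x\cdot\Gamma^{-1}\Big(\kappa\Phi_x-\frac{z_x}{S(T)}\Big)(t,\bar X_t)\Big]\ge h(c\kappa-C).
\]
This is positive after increasing $\kappa_0$. But $m^\eta$ attains its maximum $\alpha$ at $t$, which is a contradiction.

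(iii). The mass bound is Lemma \ref{L2}. Suppose that $\nu_\kappa=\kappa\eta_\kappa|_{[0,T]}\to\nu$ along a sequence $\kappa\to\infty$. Then $S_\kappa\to1$, and
\[
\Lambda_\kappa(t)=\nu_\kappa((t,T])/S_\kappa(t)\to\Lambda(t):=\nu((t,T])\quad\text{for a.e. }t.
\]
Let $\bar u$ be the feedback of Lemma \ref{L1} for the pair $(1,\Lambda)$, and let $m$ be its mean curve. Then $m^{\eta_\kappa}\to m$ uniformly. Hence $m\le\alpha$ and $\int(\alpha-m)\,d\nu=0$. By \eqref{hjb}, $\bar u$ minimizes
\[
\E\int_0^T(l+\A^u\beta+\Lambda\A^u\Phi)\,dt=J^{\delta_\infty}(u)+\int_{[0,T]}\E[\Phi(X^u_t)]\,\nu(dt)+\text{constant}.
\]
So $\nu$ is a multiplier, and $\bar u$ solves \eqref{constrained}.

Finally, suppose that $\eta_\kappa([0,T))=0$ along a sequence $\kappa\to\infty$. Then some limit point $\nu$ is carried by $\{T\}$. The corresponding $\bar u$ is also optimal under the terminal constraint alone, so the two values are equal.
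\end{proof}

In the following linear-quadratic example the fine need not be large.

\begin{example}
Let $n=1$, $f=0$, $\beta=0$, $\Phi(x)=x$, $\alpha=0$ and $l=\frac12u^2-\gamma(t)x$, with $\gamma$ smooth and positive. Let $\sigma(t,x)$ be any coefficient allowed by Assumption \ref{A1}. Suppose that $x_0=-\int_0^{t_1}r\gamma(r)\,dr$ for some $t_1\in(0,T)$, and that $U\supset[-1,1+\int_0^{t_1}\gamma(r)dr]$. For any $\kappa>0$, put
\begin{equation}\label{explicit}
S(t)=\exp\Big(-\frac1\kappa\int_{t_1}^{t\vee t_1}\gamma(r)\,dr\Big).
\end{equation}
The cost is affine in the state, and
\[
S(t)w_x(t,x)=\kappa\big(S(t)-S(T)\big)-\int_t^TS(r)\gamma(r)\,dr=-\int_{t\wedge t_1}^{t_1}\gamma(r)\,dr.
\]
Thus $\bar u(t)=\int_{t\wedge t_1}^{t_1}\gamma(r)dr$. The mean increases to $0$ on $[0,t_1]$ and stays there, so \eqref{explicit} defines an equilibrium law.

By \eqref{rho}, $\Psi_x=S(t)(\kappa+\bar u(t))/S(T)$ is a positive Lipschitz function of $t$ alone. Proposition \ref{P} applies with $k=\Psi_x/\kappa$ and $[\varphi]=0$. Hence \eqref{r1}--\eqref{r4} hold for \emph{every} $\kappa>0$. In particular, for $\gamma=1$ and $x_0=-1/2$, every sequence of Nash equilibria satisfies
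\[
\tau_N\longrightarrow(1+\kappa\mathbf e)\wedge T\quad\text{in law},
\]
where $\mathbf e$ is a standard exponential variable. The rule \eqref{classical}, applied to the limiting mean, would instead give the terminal time $1$. The limit does not depend on $\sigma$, although the individual noises are the only source of randomness in the game.
\end{example}

Uniqueness does not hold for all data and all fines.

\begin{example}
Let $n=1$, $f=\sigma=1$, $l=\frac12u^2+x$, $\beta=0$, $\Phi(x)=x$, $\alpha=0$, $x_0=-3/8$, $T=2$, $\kappa=0$ and $U\supset[-2,2]$. For $\eta=\delta_\theta$ and $s=\theta\wedge T$, the optimal control on $[0,s]$ is $t-s$, and
\[
m^\eta(t)=-\tfrac38+(1-s)t+\tfrac12t^2.
\]
This function is convex. It vanishes at $t=s$ for $s=1/2$ and $s=3/2$, and it is negative on $[0,2]$ for $s=2$. So $\delta_{1/2}$, $\delta_{3/2}$ and $\delta_\infty$ are all equilibrium laws.
\end{example}

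\section{Conclusion}\label{s5}

When the mean in a varying terminal time problem is produced by agents who anticipate that time, the natural unknown is the law of the hitting time. Under Assumptions \ref{A1}--\ref{A3}, an equilibrium law always exists. For large control sets and fines it is unique and is the limit of all closed-loop Nash equilibria. In that regime it is not a Dirac mass whenever the unconstrained optimal mean exceeds the level.

We have not treated controlled diffusion coefficients, the nonlinear recursive costs of \cite{WY}, or open-loop equilibria. For general data and small fines, the only restriction we prove on the limit points is Theorem \ref{T1}(iii). We do not claim that the exponent $1/4$ is optimal.

\begin{thebibliography}{99}

\bibitem{Yang20} S. Yang. A varying terminal time structure for stochastic optimal control under constrained condition. arXiv:1905.03526.

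\bibitem{WY} J. Wang and S. Yang. Stochastic maximum principle for recursive optimal control problems with varying terminal time. arXiv:2304.07026.

\bibitem{ShiYang} J. Shi and S. Yang. Stochastic maximum principle for optimal control problem with varying terminal time and non-convex control domain. arXiv:2409.02491.

\bibitem{Yang25} S. Yang. Minimum-time stochastic optimal control problems under mean constraints and application to portfolio investment. arXiv:2510.07765.

\bibitem{GLL} O. Gu\'eant, J.-M. Lasry and P.-L. Lions. Mean field games and applications. In \emph{Paris-Princeton Lectures on Mathematical Finance 2010}. Springer, 2011.

\bibitem{SW} S. Sundaresan and Z. Wang. On the design of contingent capital with a market trigger. \emph{J. Finance}, 70, 2015.

\bibitem{GN} P. Glasserman and B. Nouri. Market-triggered changes in capital structure: equilibrium price dynamics. \emph{Econometrica}, 84, 2016.

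\bibitem{SZ} L. K. Simon and W. R. Zame. Discontinuous games and endogenous sharing rules. \emph{Econometrica}, 58, 1990.

\bibitem{Bertucci} C. Bertucci. Optimal stopping in mean field games, an obstacle problem approach. \emph{J. Math. Pures Appl.}, 120, 2018.

\bibitem{CDET} R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi. Singular forward-backward stochastic differential equations and emissions derivatives. \emph{Ann. Appl. Probab.}, 23, 2013.

\bibitem{Daudin} S. Daudin. Optimal control of the Fokker--Planck equation under state constraints in the Wasserstein space. \emph{J. Math. Pures Appl.}, 175, 2023.

\bibitem{DaudinLimit} S. Daudin. Mean-field limit for stochastic control problems under state constraint. Preprint, 2023.

\bibitem{CC} L.-P. Chaintron and G. Conforti. Regularity and stability for the Gibbs conditioning principle on path space via McKean--Vlasov control. arXiv:2410.23016.

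\bibitem{BEH} E. Bayraktar, I. Ekren and X. He. Mean-field optimal stopping with endogenous quantile cutoffs. arXiv:2609.03277.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30, 2020.

\bibitem{DFT} F. Delarue and R. Foguen Tchuendom. Selection of equilibria in a linear quadratic mean-field game. \emph{Stochastic Process. Appl.}, 130, 2020.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2, 2007.

\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KrylovS} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in Sobolev Spaces}. American Mathematical Society, 2008.

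\bibitem{EL} K. D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.}, 125, 1994.

\bibitem{BG} V. S. Borkar and M. K. Ghosh. Stochastic differential games: occupation measure based approach. \emph{J. Optim. Theory Appl.}, 73, 1992.

\end{thebibliography}

\end{document}
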